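# Counting Back from the Arrival: A Short Correctness Proof for Unpredictable Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the control of a finite, partially observed system that must complete a co-safe temporal logic task while an eavesdropper, who shares the controller's observations, is never sure of the completion time $K$ or more steps in advance. Chen, Yang, Mangharam and Yin gave a sound and complete algorithm for this problem. We give a shorter proof of their theorem under the same assumptions, making explicit what the algorithm does once the task is known to be complete. Read backwards, the transitions of their information structure compute the predictions of a controller from those of its continuations. One induction on the completion deadline then gives both soundness and completeness.

**Keywords:** Information-Flow Security, Temporal Logic Tasks, Backward Induction.

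## 1. Introduction

A robot that reports its progress over an open channel may reveal when it will finish its task. Chen et al. (2022) asked for a controller that guarantees a co-safe linear temporal logic (scLTL) task but hides its completion time from an observer who knows the control policy. What such an observer can predict depends on decisions that the controller has yet to take. Their algorithm therefore attaches guessed predictions to the state estimate and solves a game in which the guesses must remain consistent. Their main theorem says that this algorithm is sound and complete.

The original proof has six parts:

1. a reformulation of unpredictability;
2. an induction on path length, identifying game states with state estimates;
3. an induction on the prediction horizon, showing that the guesses are true;
4. a deduction of unpredictability from these three facts;
5. a ranking argument for task completion;
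6. for completeness, the construction of a game structure from all the histories of an arbitrary solution.

*Our Contributions:* We prove the same theorem by one induction. Every solution meets some finite deadline. A solution with deadline $n+1$ is a first input followed by solutions with deadline $n$, subject to a single test. One round of the game, read backwards, performs exactly this composition and this test. Hence the $n$-th layer of the game consists of the true predictions of the solutions with deadline $n$. The two inclusions are soundness and completeness.

No result of Chen et al. is used. We keep their assumptions and their algorithm, whose pseudocode needs one convention at distance zero (Remark 1). The argument also shows how to minimize the worst-case completion time, and that one counter can replace the prediction vectors (Remarks 2 and 3).

*Related Work:* The only earlier proof of the theorem that we know is that of Chen et al. (2022). The labelling by true predictions and the recursion (1) below both occur there, and our Proposition 1 absorbs their observation that horizons above $K$ need no separate test. The security notion comes from pre-opacity (Yang and Yin, 2020), and the bipartite structures from Yin and Lafortune (2016). Cui et al. (2025) extend the method of consistent guesses to more general prediction-based properties and to unobservable events; see also the survey of Yin (2026). Synthesis from general knowledge-based specifications is treated by van der Meyden and Vardi (1998).

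Our tools are classical: the subset construction for games (Reif, 1984) and backward induction (Bellman, 1957). Computing a summary of a policy from the summaries of its continuations is familiar from partially observed Markov decision processes (Smallwood and Sondik, 1973) and from bottom-up tree automata (Thatcher and Wright, 1968). What we add is that unpredictable controllers decompose in this way, and that the decomposition proves the whole theorem.

## 2. Motivating Example

Consider a fully observed robot and let $K=3$. From its initial region $a$, the robot drifts to $b$ or $c$. At $b$ it chooses between a fast route, directly to the goal $f$, and a slow route through $e$. From $c$ it must pass through $e$. After $f$ it rests in $g$:
$$
a\to\{b,c\},\qquad b\xrightarrow{\text{fast}}f,\qquad b\xrightarrow{\text{slow}}e,\qquad c\to e\to f\to g\to g .
$$
Seen from $b$, both routes are acceptable, since neither reveals the arrival three steps ahead. The same holds for the route from $c$. However, combining the slow route with the route from $c$ tells the intruder at the outset that the robot arrives at time $3$. With the fast route, the arrival time is $2$ or $3$.

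So acceptable continuations need not combine into an acceptable controller. But the combination can fail only at the initial instant, and a short summary of each continuation detects the failure.

## 3. Preliminary

### 3.1 System Model and Task

The plant is a finite non-deterministic transition system with an observation map. As in Chen et al. (2022), every state has an active input, and states with equal observations have equal sets of active inputs.

The good prefixes of an scLTL formula $\varphi$ are accepted by a complete deterministic finite automaton (Kupferman and Vardi, 2001). All transitions leaving its accepting set $F$ are redirected to a new accepting sink $s_F$. We work on the product $G=(X,x_0,U,\to)$ of the plant with this automaton. It inherits the plant's paths, active inputs and observation map $H:X\to O$.

Let $X_F$ and $X_D$ be the sets of product states whose automaton component lies in $F$ and in $F\cup\{s_F\}$, respectively. Write $U(x)$ for the set of inputs active at $x$. By construction:

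- **(P1)** A path from $x_0$ has completed the task iff it ends in $X_D$. It has just completed the task for the first time iff it ends in $X_F$.
- **(P2)** Every successor of a state of $X_D$ lies in $X_D\setminus X_F$.
- **(P3)** $U(x)$ is nonempty and depends only on $H(x)$.

An *estimate* is a nonempty set $B\subseteq X$ on which $H$ is constant. Its states share a set $U(B)$ of active inputs. Let $\mathbf{NX}_u(B)$ be the set of $u$-successors of states of $B$. When $u\in U(B)$ is understood, put
$$
B_o=\{x'\in \mathbf{NX}_u(B):H(x')=o\}.
$$
The index $o$ always ranges over the observations with $B_o\neq\emptyset$. There is at least one.

### 3.2 Controller

When the system starts in an estimate $B$, the initial observation is fixed and can be omitted. A controller is then a map $C:O^*\to U$. A *$C$-path from $B$* is a sequence $x^0x^1\cdots x^t$, $t\geq0$, in which $x^0\in B$ and each $x^{j+1}$ is a successor of $x^j$ under the input $C(H(x^1\cdots x^j))$. We write $R_t(B,C)$ for the set of last states of these $t$-step paths, and abbreviate $\{x\}$ to $x$.

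A controller consists of its *first input* $u=C(\epsilon)$ and its *continuations* $C_o(w)=C(ow)$. Splitting off the first step gives, for $i\geq1$,
$$
R_i(x,C)=\bigcup_{x'\in\mathbf{NX}_u(x)}R_{i-1}(x',C_{H(x')}),
\qquad
R_i(B,C)=\bigcup_o R_{i-1}(B_o,C_o). \tag{1}
$$

## 4. Unpredictable Synthesis Problem

### 4.1 Security Requirement

The intruder knows the plant, the task and the controller, and receives the same observations as the controller. Fix an integer $K\geq0$.

**Definition 1.** A controller $C$ is *live from $B$* if every $C$-path from $B$ can be extended. It is *$K$-step unpredictable from $B$* if, for every $C$-path $\tau$ from $B$ and every $m\geq K$, there is a $C$-path $\tau_1\tau_2$ from $B$ with
$$
H(\tau_1)=H(\tau),\qquad |\tau_2|=m,\qquad \mathsf{last}(\tau_1\tau_2)\notin X_F .
$$

By (P1), the problem of Chen et al. reads as follows.

**Problem 1.** Find a controller $C$ that is live and $K$-step unpredictable from $x_0$, and whose infinite paths from $x_0$ all meet $X_D$.

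### 4.2 Problem Decomposition

**Definition 2.** A controller $C$ is an *$n$-solution from $B$* if it is live and $K$-step unpredictable from $B$ and meets the deadline $R_n(B,C)\subseteq X_D$.

**Proposition 1.** *Let $B$ be an estimate and let $C(\epsilon)\in U(B)$. Then $C$ is an $(n+1)$-solution from $B$ if and only if every $C_o$ is an $n$-solution from $B_o$ and $R_K(B,C)\not\subseteq X_F$.*

All proofs are in Appendix A.

## 5. Predictions and Bipartite Transition Systems

### 5.1 Belief States

We recall the structures of Chen et al. in functional notation. A *belief state* $y$ assigns a vector $y(x)\in\{0,1\}^{K+1}$, indexed by $0,\dots,K$, to each $x$ in a set $\mathsf{state}(y)\subseteq X$, with $y(x)[0]=1$ iff $x\in X_F$. It is *secure* if $y(x)[K]=0$ for some $x$. Its restriction to the states with observation $o$ is written $y|_o$.

Let $B$ be an estimate, $u\in U(B)$, and $z$ a belief state on $\mathbf{NX}_u(B)$. The one-step consistency condition of Chen et al., between a belief state $y$ on $B$ and $z$, is
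$$
y(x)[i]=\min_{x'\in\mathbf{NX}_u(x)}z(x')[i-1]\qquad(x\in B,\ 1\leq i\leq K). \tag{2}
$$
Many $z$ may be consistent with a given $y$, but **$B$, $u$ and $z$ determine $y$**. We denote this $y$ by $\mathsf{Back}_u(B,z)$.

### 5.2 Bipartite Transition Systems

The *$Y$-states* are the secure belief states on estimates, tagged with their observation. Those on $\{x_0\}$ are *initial*. The *$Z$-states* are the secure belief states tagged with an input. There are two kinds of edges:

- $y\xrightarrow{u}z$, when $z$ has tag $u$, $\mathsf{state}(z)=\mathbf{NX}_u(B)$ and $y=\mathsf{Back}_u(B,z)$, where $B=\mathsf{state}(y)$. Since $z$ is secure, it is nonempty, so $u\in U(B)$ is automatic.
- $z\xrightarrow{o}z|_o$, when $z|_o$ is secure.

A subgraph is *complete* if each of its $Y$-states has an outgoing edge in it, and each of its $Z$-states $z$ has an edge in it for every $o\in H(\mathsf{state}(z))$. Unions of complete subgraphs are complete. The largest complete subgraph is the *all enforcement structure* (AES).

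### 5.3 The Profile of a Controller

**Definition 3.** The *profile* $\pi(B,C)$ is the belief state on $B$ with
$$
\pi(B,C)(x)[i]=1\iff R_i(x,C)\subseteq X_F .
$$

Directly from this definition,
$$
\pi(B,C)\text{ is secure}\iff R_K(B,C)\not\subseteq X_F . \tag{3}
$$
A union lies in $X_F$ iff each of its terms does. Hence, when $u=C(\epsilon)\in U(B)$, equation (1) says
$$
\pi(B,C)=\mathsf{Back}_u\Big(B,\ \bigcup_o\pi(B_o,C_o)\Big), \tag{4}
$$
where the union joins functions with disjoint domains. Thus security is the test in Proposition 1, and an edge read backwards composes controllers.

## 6. Controller Synthesis Procedure

Let $Q^0$ be the set of AES states $q$ with $\mathsf{state}(q)\subseteq X_D$. Within the AES, obtain $Q^{k+1}$ from $Q^k$ by adding the $Y$-states with some successor in $Q^k$ and the $Z$-states with all successors in $Q^k$. Let $\mathsf{dist}(q)$ be the least $k$ with $q\in Q^k$, or $\infty$ if there is none. Membership of $q$ in the AES and its distance depend only on the states reachable from $q$. It therefore makes no difference if the graph is explored only from the initial states.

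> **Algorithm 1** (Chen et al., 2022).
>
> 1. Construct the product, the AES and $\mathsf{dist}$.
> 2. If no initial $Y$-state of the AES has finite distance, return "no solution". Otherwise pick such a state $y_0$.
> 3. Starting from $y_0$, select at each $Y$-state $y$ encountered one AES edge $y\xrightarrow{u}z$ with $\mathsf{dist}(z)<\mathsf{dist}(y)$, or any AES edge if $\mathsf{dist}(y)=0$. Keep all edges leaving $z$.
> 4. Return the controller that follows these edges according to its observations and applies the selected inputs.

**Remark 1.** The original pseudocode asks for a strictly smaller distance at every $Y$-state. This is impossible at distance zero, where the controller must still keep running, as it does in the original case study. We allow any AES edge there, so our proof covers every way of filling in this step.

Extend the selection, by the same rule, to all $Y$-states of finite distance. By the definition of $\mathsf{dist}$ and by (P2):

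- **(D)** A selected edge, or an edge leaving a $Z$-state of finite distance, lowers a positive distance and preserves distance zero.

So each $Y$-state $y$ of finite distance defines a controller $C^y$. If $y\xrightarrow{u}z$ is its selected edge, then $C^y$ has first input $u$ and continuations $C^{z|_o}$. Its values on impossible observation sequences are irrelevant. The algorithm returns $C^{y_0}$.

One step of the system corresponds to two edges, so let $W_n$ be the set of $Y$-states of the AES with distance at most $2n$. The next result says that $W_n$ is exactly the set of profiles of $n$-solutions.

**Proposition 2.** *For every $n\geq0$ and every estimate $B$:*

*(a) if $C$ is an $n$-solution from $B$, then $\pi(B,C)\in W_n$;*

*(b) if $y\in W_n$ and $\mathsf{state}(y)=B$, then $C^y$ is an $n$-solution from $B$ and $\pi(B,C^y)=y$.*

**Theorem 1** (Chen et al., 2022). *For every plant and scLTL task as in Section 3 and every $K\geq0$, Algorithm 1, read as in Remark 1, is sound and complete. That is, any controller it returns solves Problem 1, and it returns "no solution" only if Problem 1 has none.*

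The following two by-products are not needed for the theorem.

**Remark 2.** If an $n$-solution from $x_0$ exists, then by (a) some initial state lies in $W_n$. By (b), choosing $y_0$ of least distance therefore minimizes the worst-case completion time among all solutions.

**Remark 3.** One counter can replace the profile. For $C$ live from $B$, (P2) allows at most one $m$ with $R_m(B,C)\subseteq X_F$. Call it the *countdown* $d$, with $d=\infty$ if there is none. By (1), the countdowns $d_o$ of the continuations determine it:
$$
d=\begin{cases}0&\text{if }B\subseteq X_F,\\ j+1&\text{if all }d_o\text{ equal the same finite }j,\\ \infty&\text{otherwise.}\end{cases}
$$
The test in Proposition 1 is $d\neq K$. So the pairs $(B,d)$ realized by $(n+1)$-solutions arise from those realized by $n$-solutions by choosing an input and one pair $(B_o,d_o)$ for each $o$, applying this rule, and discarding $d=K$. For $n=0$, take each estimate $B\subseteq X_D$ with $d=0$ if $B\subseteq X_F$ and $d=\infty$ otherwise, again discarding $d=K$.

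These sets of pairs increase with $n$. Since solutions have $d\in\{0,\dots,K-1,\infty\}$, the iteration stabilizes on at most $(K+1)2^{|X|}$ pairs. Problem 1 is solvable iff some pair $(\{x_0\},d)$ appears.

## 7. Illustrative Case Study

In the example of Section 2, $X_F=\{f\}$, $X_D=\{f,g\}$, and all estimates are singletons. Writing a profile as a state followed by its vector, we obtain the following layers.

| $n$ | Profiles first appearing in $W_n$ |
|---|---|
| 0 | $f:1000$, $\ g:0000$ |
| 1 | $e:0100$, $\ b:0100$ (fast) |
| 2 | $c:0010$, $\ b:0010$ (slow) |
| 3 | $a:0000$ |

At $a$, rule (2) turns the pair $b:0010$, $c:0010$ into the insecure vector $0001$, which is discarded. It turns $b:0100$, $c:0010$ into $0000$. The algorithm therefore takes the fast route at $b$ and completes the task within three steps.

## 8. Conclusion

We proved the soundness and completeness of the algorithm of Chen et al. by identifying each layer of its game with the profiles of the solutions that meet a given deadline. The argument relies on two features of their problem. The task is co-safe, which provides the deadline. The intruder and the controller share their observations, which lets the continuations be treated separately. We make no claim about settings without these features.

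## Appendix A. Proof

**Proof of Proposition 1.** Deleting the first state maps the $C$-paths from $B$ whose second state has observation $o$ onto the $C_o$-paths from $B_o$. The map is onto because every state of $B_o$ has a predecessor in $B$. Also, zero-step paths can be extended, since $C(\epsilon)$ is active. Hence all the $C_o$ are $n$-solutions exactly when $C$ is live, meets the deadline $n+1$, and satisfies the unpredictability condition at every path $\tau$ with at least one step.

At a zero-step path, that condition says $R_m(B,C)\not\subseteq X_F$ for all $m\geq K$. For $m>K$ this follows from (1) and the unpredictability of any one $C_o$. Only $m=K$ remains. ∎

**Proof of Proposition 2.** We use induction on $n$, for all estimates at once.

*Induction Basis.* For $n=0$, both hypotheses give $B\subseteq X_D$. Let $\beta$ be the belief state on $B$ whose entries $1,\dots,K$ all vanish. By (P2), every path from $B$ with at least one step ends outside $X_F$. So every controller live from $B$ has profile $\beta$, and it fails to be unpredictable exactly when $K=0$ and $B\subseteq X_F$. In other words, a live controller is a $0$-solution iff $\beta$ is secure.

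(a) Here $\pi(B,C)=\beta$ is secure. By (P2), any active input gives an edge from $\beta$ to an all-zero belief state on a subset of $X_D$. Its nonempty restrictions are all-zero, hence secure, and the same applies to them. These states form a complete subgraph, so $\beta\in W_0$.

(b) Whenever the system state belongs to the current $Y$-state, the selected input is active, and the next system state belongs to the next $Y$-state. So $C^y$ is live from $B$. If $y(x)[i]=1$ with $i\geq1$, rule (2) would carry this $1$ along a $C^y$-path from $x$ to entry $0$ after $i$ steps, contradicting (P2). Thus $\beta=y$, which is secure, and $C^y$ is a $0$-solution with profile $y$.

*Induction Step.* Assume (a) and (b) for $n$.

(a) Let $C$ be an $(n+1)$-solution from $B$. Its first input $u$ is active by liveness. By Proposition 1, (3) and the induction hypothesis, $y=\pi(B,C)$ is secure and every $\pi(B_o,C_o)$ lies in $W_n$. The union $z$ of these secure belief states is secure, and (4) gives an edge $y\xrightarrow{u}z$. Adding $y$, $z$, this edge and the edges leaving $z$ to the AES keeps it complete, so by maximality they already belong to it. Hence $\mathsf{dist}(y)\leq2n+2$.

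(b) Let $y\in W_{n+1}$ have selected edge $y\xrightarrow{u}z$. By (D), every $z|_o$ lies in $W_n$. By the induction hypothesis, each continuation $C^{z|_o}$ of $C^y$ is an $n$-solution from $B_o$ with profile $z|_o$. Therefore (4) gives
$$
\pi(B,C^y)=\mathsf{Back}_u(B,z)=y .
$$
Since $y$ is secure, (3) and Proposition 1 show that $C^y$ is an $(n+1)$-solution from $B$. ∎

**Proof of Theorem 1.** If the algorithm returns $C^{y_0}$, then $y_0\in W_n$ for some $n$. By Proposition 2(b), $C^{y_0}$ is an $n$-solution from $x_0$, so it solves Problem 1.

Conversely, let $C$ solve Problem 1. The $C$-paths from $x_0$ that avoid $X_D$ form a finitely branching tree with no infinite branch. By König's lemma this tree is finite, so (P2) gives $R_n(x_0,C)\subseteq X_D$ for some $n$. By Proposition 2(a), $\pi(x_0,C)$ is an initial $Y$-state of the AES with finite distance, and the algorithm does not return "no solution". ∎
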